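# A note on least squares recovery in the uniform norm via the three circles theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pozharska and Ullrich bounded the worst-case uniform error of weighted least squares on an infinite-dimensional reproducing kernel Hilbert space with a continuous kernel on a compact domain. Their bound holds with high probability for independent nodes drawn from a suitable density, under logarithmic oversampling. We give a short proof of this theorem, with smaller constants. It needs no external matrix concentration result and no trace inequality. We run the Kaczmarz iteration with a complex relaxation parameter, estimate its second moment, and apply Hadamard's three circles theorem to a scalar polynomial. The same argument handles the finite and the infinite random matrix in the problem.

*Keywords and phrases:* Sampling recovery, weighted least squares, random nodes, uniform norm, Kaczmarz iteration, three circles theorem

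*AMS Mathematics Subject Classification:* 41A25, 41A63, 60B20, 94A20

## 1 Introduction

Let $H(K)$ be an infinite-dimensional reproducing kernel Hilbert space with a continuous kernel on a compact set $D\subset\mathbb R^d$. We want to reconstruct all functions in its unit ball from their values at a single random set of nodes $\mathbf X=(\mathbf x^1,\dots,\mathbf x^n)$. The error is measured in $\ell_\infty(D)$.

Fix a finite Borel measure $\varrho_D$ with full support. Let $(\sigma_k)$ be the singular numbers of the embedding into $L_2(D,\varrho_D)$, and let $N(m)$ be the supremum of the Christoffel function of the first $m-1$ singular functions. Pozharska and Ullrich [13, Theorem 3.1] analysed the weighted least squares operator $\widetilde S^m_{\mathbf X}$ with nodes drawn independently from the density (4.1) below. For $r>1$ and $m=\lfloor n/(c_1r\log n)\rfloor\ge2$, their theorem, in the form presented in [12], states that

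$$
\sup_{\|f\|_{H(K)}\le1}\|f-\widetilde S^m_{\mathbf X}f\|^2_{\ell_\infty(D)}
\le c_3\max\Big\{\frac{N(m)}m\sum_{k\ge\lfloor m/2\rfloor}\sigma_k^2,\ \sum_{k\ge\lfloor m/4\rfloor}\frac{N(4k)\sigma_k^2}{k}\Big\}
\tag{1.1}
$$

with probability larger than $1-3n^{1-r}$. The constants are $c_1=20$, $c_3=122$ in general, and $c_1=10$, $c_3=208$ if the normalized singular functions are bounded by one.

The method goes back to the $L_2$-theory of Krieg and M. Ullrich [6]; see also [2, 4, 19] and the surveys [7, 14]. The deterministic part is brief. The difficulty lies in bounding one finite random matrix from below and one infinite random matrix from above.

In [13], the lower bound is taken from Nagel, Schäfer and T. Ullrich [9]. It rests on Tropp's matrix Chernoff inequality [18], and hence on Lieb's concavity theorem. The upper bound is taken from Moeller and T. Ullrich [8], and rests on symmetrization and the noncommutative Khintchine inequality. The shortest alternative known to us is that of M. Ullrich [19]. It obtains both bounds from Oliveira's inequality [11], whose proof uses the Golden–Thompson inequality and symmetrization. The sharper estimates in [5] concern subsampled nodes and rely on the solution of the Kadison–Singer problem.

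In this note both bounds come from one observation. For vectors $\mathbf y^i$ of norm at most one, put

$$
W(z)=\big(I+(z-1)\mathbf y^n(\mathbf y^n)^*\big)\cdots\big(I+(z-1)\mathbf y^1(\mathbf y^1)^*\big),\qquad z\in\mathbb C .
$$

Then $W'(1)=\sum_i\mathbf y^i(\mathbf y^i)^*$ is the matrix to be estimated, and $W(z)$ is a contraction for $|z|=1$. By the three circles theorem, a bound for $W$ on a smaller circle bounds $W'(1)$ from below, and a bound on a larger circle bounds it from above. For independent vectors, the second moment of $W(z)$ is estimated one factor at a time by expanding a square. There is no symmetrization, no matrix exponential and no truncation of the infinite matrix.

Under the assumptions above, this gives (1.1) for every $c_1\ge9$, with probability at least $1-2n^{2-2r}$. One can take $c_3=33$ for $c_1=20$ and $c_3=80$ for $c_1=10$, in both cases without a uniform bound on the singular functions (Theorem 4.1).

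The two ingredients have predecessors. Passing from a sum of matrices to a product by complex interpolation is the idea behind the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [17]. Garg, Lee, Song and Srivastava [3] used that idea to prove matrix Chernoff bounds. Our Lemma 3.1 is an elementary analogue for polynomials. The second moment computation follows Strohmer and Vershynin's analysis of the randomized Kaczmarz method [16]. What we add is their combination in the present form, which works directly in infinite dimension. The deterministic reduction to the two matrix bounds is that of [6, 13].

The proof of (1.1) occupies Sections 2–4. For completeness, Section 5 also derives the bounds for sampling numbers in [13, Theorem 4.2]. There we use a recent inequality of Neumayer and T. Ullrich [10], for which we include a short proof.

**Notation.** Inner products are linear in the first argument, and $\log$ is the natural logarithm. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L_2(D,\varrho_D)$ and $\ell_\infty(D)$. A norm without index is a Hilbert space norm or the associated operator norm. Sums involving singular numbers or singular functions run over positive integers only.

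## 2 Reproducing kernel Hilbert spaces

Throughout, as in [13], $D\subset\mathbb R^d$ is compact, $K$ is continuous, $\dim H(K)=\infty$, and $\varrho_D$ is a finite Borel measure with full support. By Mercer's theorem [15, Section 4.5], $H(K)$ has an orthonormal basis $(e_k)_{k\ge1}$ of the form $e_k=\sigma_k\eta_k$. Here $(\eta_k)$ is orthonormal in $L_2(D,\varrho_D)$, $\sigma_1\ge\sigma_2\ge\dots>0$, and $\sum_k\sigma_k^2<\infty$. Expansions in this basis converge pointwise.

Let $V_m=\operatorname{span}\{\eta_1,\dots,\eta_{m-1}\}$, and let $V_m^\perp$ be its orthogonal complement in $H(K)$. Put

$$
N(m):=\sup_{\mathbf x\in D}\sum_{k<m}|\eta_k(\mathbf x)|^2,\qquad
B_m:=\sum_{k>m/2}\frac{N(2k)\sigma_k^2}{k}.
$$

The Cauchy–Schwarz inequality gives

$$
\|g\|_\infty^2\le N(m)\|g\|_2^2,\qquad g\in V_m. \tag{2.1}
$$

The interval $(k/2,k]$ contains at least $k/2$ integers. Hence

$$
\sigma_k^2\le\frac2k\sum_{k/2<j\le k}\sigma_j^2\le2\sum_{k/2<j\le k}\frac{\sigma_j^2}{j}. \tag{2.2}
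$$

Multiply by $|\eta_k(\mathbf x)|^2$, sum over $k\ge m$, and interchange the sums. This yields

$$
\sum_{k\ge m}|e_k(\mathbf x)|^2\le2\sum_{j>m/2}\frac{\sigma_j^2}{j}\sum_{k<2j}|\eta_k(\mathbf x)|^2\le2B_m. \tag{2.3}
$$

By Cauchy–Schwarz again,

$$
\|h\|_\infty^2\le2B_m\|h\|_{H(K)}^2,\qquad h\in V_m^\perp. \tag{2.4}
$$

## 3 Random vectors and the three circles theorem

We use Hadamard's three circles theorem [1, Chapter VI] in the following form. *Let $p$ be a complex polynomial and $\tau>0$, $\tau\ne1$. If $|p|\le1$ on $|z|=1$ and $|p|\le M$ on $|z|=\tau$, then $|p(\tau^t)|\le M^t$ for $0<t<1$.* This is the maximum principle for $|z|^{-\alpha}|p(z)|$ on the annulus between the two circles, where $\tau^\alpha=M$.

Let $\mathcal H$ be $\mathbb C^\ell$ or $\ell_2$, and let $\mathbf y^1,\dots,\mathbf y^n\in\mathcal H$ have norm at most one. Define

$$
T_i(z)\mathbf w:=\mathbf w+(z-1)\langle\mathbf w,\mathbf y^i\rangle\mathbf y^i,\qquad W(z):=T_n(z)\cdots T_1(z),
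$$

$$
Q(\mathbf w):=\sum_{i=1}^n|\langle\mathbf w,\mathbf y^i\rangle|^2,\qquad M(\tau):=\max_{|z|=\tau}\|W(z)\|.
$$

Expanding the square and using $2\operatorname{Re}(z-1)+|z-1|^2=|z|^2-1$, we get

$$
\|T_i(z)\mathbf w\|^2\le\|\mathbf w\|^2+(|z|^2-1)|\langle\mathbf w,\mathbf y^i\rangle|^2. \tag{3.1}
$$

**Lemma 3.1.** *For every unit vector $\mathbf w$ and every $\tau>0$, $\tau\neq1$, we have $\tau^{Q(\mathbf w)}\le M(\tau)$.*

*Proof.* The polynomial $p(z)=\langle W(z)\mathbf w,\mathbf w\rangle$ satisfies $p(1)=1$ and $p'(1)=Q(\mathbf w)$. By (3.1), $|p|\le1$ on the unit circle. The three circles theorem therefore gives $|p(\tau^t)|^{1/t}\le M(\tau)$ for $0<t<1$. Since $p(\tau^t)=1+tQ(\mathbf w)\log\tau+O(t^2)$, the left-hand side tends to $\tau^{Q(\mathbf w)}$ as $t\downarrow0$. ∎

**Proposition 3.2.** *Let $\mathbf y^1,\dots,\mathbf y^n$ be independent copies of a random vector $\mathbf y\in\mathcal H$ with $\|\mathbf y\|\le1$ almost surely, and let $\mu>0$.*

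*(i) Suppose that $\mathcal H=\mathbb C^\ell$, that $\mathbb E|\langle\mathbf w,\mathbf y\rangle|^2\ge\mu\|\mathbf w\|^2$ for all $\mathbf w$, and that $0<\tau<1$. Then, with probability at least $1-(n+1)\ell\,e^{-(\tau-1)^2n\mu}$,*
$$Q(\mathbf w)\ge\tau^2n\mu\|\mathbf w\|^2\quad\text{for all }\mathbf w\in\mathcal H.$$

*(ii) Suppose that $\mathbb E|\langle\mathbf w,\mathbf y\rangle|^2\le\mu\|\mathbf w\|^2$ for all $\mathbf w$, and that $1<\tau\le2$. Then, with probability at least $1-9(n+1)^3e^{-(\tau-1)^2n\mu}$,*
$$Q(\mathbf w)\le\tau^2n\mu\|\mathbf w\|^2\quad\text{for all }\mathbf w\in\mathcal H.$$

*Proof.* Fix $z$ with $|z|=\tau$ and put $q=e^{(\tau^2-1)\mu}$. In both cases (3.1) gives

$$
\mathbb E\|T_i(z)\mathbf w\|^2\le\big(1+(\tau^2-1)\mu\big)\,\mathbb E\|\mathbf w\|^2\le q\,\mathbb E\|\mathbf w\|^2 \tag{3.2}
$$

for every bounded random vector $\mathbf w$ independent of $\mathbf y^i$.

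In case (i), iterate (3.2) starting from each unit coordinate vector, and add the results. The operator norm is at most the Frobenius norm, so $\mathbb E\|W(z)\|^2\le\ell q^n$.

In case (ii), we have $q\ge1$ and $|z-1|\le3$. The telescoping identity $W=I+\sum_kT_n\cdots T_{k+1}(T_k-I)$ shows that

$$
\|W(z)\|\le1+3\sum_{k=1}^n\|T_n(z)\cdots T_{k+1}(z)\mathbf y^k\|.
$$

By (3.2), each of these $n+1$ terms has second moment at most $9q^n$. Thus $\mathbb E\|W(z)\|^2\le9(n+1)^2q^n$.

From here on the two cases are treated together, with $C=\ell$ or $C=9(n+1)^2$. For each $\mathbf w$, the map $z\mapsto W(z)\mathbf w$ is a polynomial of degree at most $n$. Cauchy–Schwarz and Parseval's identity, applied to its coefficients, give

$$
M(\tau)^2\le\frac{n+1}{2\pi}\int_0^{2\pi}\|W(\tau e^{\mathrm is})\|^2\,ds .
$$

Hence $\mathbb E\,M(\tau)^2\le(n+1)Cq^n$.

If the asserted inequality fails for some unit vector $\mathbf w$, then in either case $Q(\mathbf w)\log\tau>\tau^2n\mu\log\tau$. Lemma 3.1 and $\log\tau\ge1-1/\tau$ then imply $M(\tau)^2>e^{2\tau(\tau-1)n\mu}$. By Markov's inequality, this has probability at most

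$$
(n+1)C\,e^{(\tau^2-1)n\mu-2\tau(\tau-1)n\mu}=(n+1)C\,e^{-(\tau-1)^2n\mu}.\qquad ∎
$$

As a tail bound, Proposition 3.2 is weaker than the known matrix Chernoff inequalities, notably by its powers of $n$. These cost only a constant in the oversampling, since we will have $n\mu\gtrsim\log n$.

## 4 Least squares recovery in the uniform norm

For $m\ge2$, the probability density of Krieg and M. Ullrich [6] with respect to $\varrho_D$ is

$$
\varrho_m(\mathbf x)=\frac12\Big(\frac1{m-1}\sum_{k<m}|\eta_k(\mathbf x)|^2+\frac{\sum_{k\ge m}|e_k(\mathbf x)|^2}{\sum_{k\ge m}\sigma_k^2}\Big). \tag{4.1}
$$

**Algorithm 1** (Weighted least squares). Given a probability density $\varrho$, draw $\mathbf x^1,\dots,\mathbf x^n$ independently from $\varrho\,d\varrho_D$. Almost surely $\varrho(\mathbf x^i)>0$ for all $i$. Put

$$
\|g\|_{\mathbf X}^2:=\frac1n\sum_{i=1}^n\frac{|g(\mathbf x^i)|^2}{\varrho(\mathbf x^i)},\qquad
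\widetilde S^m_{\mathbf X}f:=\operatorname*{arg\,min}_{g\in V_m}\|f-g\|_{\mathbf X}.
$$

The minimizer is unique if $\|\cdot\|_{\mathbf X}$ is a norm on $V_m$, that is, if the least squares matrix has full column rank. In that case $\widetilde S^m_{\mathbf X}$ is the orthogonal projection onto $V_m$ for the semi-inner product belonging to $\|\cdot\|_{\mathbf X}$.

**Theorem 4.1.** *Let $D$, $K$ and $\varrho_D$ be as in Section 2. Let $r>1$, $c_1\ge9$, and let $n,m\ge2$ be integers with $m\le n/(c_1r\log n)$. Use Algorithm 1 with $\varrho=\varrho_m$. Then, with probability at least $1-2n^{2-2r}$, the operator $\widetilde S^m_{\mathbf X}$ is uniquely defined and*

$$
\sup_{\|f\|_{H(K)}\le1}\|f-\widetilde S^m_{\mathbf X}f\|_\infty^2
\le c_3\max\Big\{\frac{N(m)}m\sum_{k>m/2}\sigma_k^2,\ \sum_{k>m/2}\frac{N(2k)\sigma_k^2}{k}\Big\}, \tag{4.2}
$$

*where $c_3=2\big(2+\frac5{\sqrt{c_1}-2}\big)^2$.*

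*Proof.* Put $R=2m$ and $\gamma=\frac2m\sum_{k>m/2}\sigma_k^2$. By (4.1), (2.2) and the assumption on $m$,

$$
\sum_{k<m}|\eta_k|^2\le R\varrho,\qquad
\sum_{k\ge m}|e_k|^2\le R\gamma\varrho,\qquad
\sigma_m^2\le\gamma,\qquad
\frac nR\ge\frac{c_1}2\,r\log n. \tag{4.3}
$$

Also $m\le n$ and $n\ge18\log2>12$. Therefore $(n+1)(m-1)\le n^2$ and $9(n+1)^3\le n^4$.

For $\mathbf x$ distributed according to $\varrho\,d\varrho_D$, consider

$$
\mathbf u=\frac{\big(\overline{\eta_k(\mathbf x)}\big)_{k<m}}{\sqrt{R\varrho(\mathbf x)}}\in\mathbb C^{m-1},\qquad
\mathbf v=\frac{\big(\overline{e_k(\mathbf x)}\big)_{k\ge m}}{\sqrt{R\gamma\varrho(\mathbf x)}}\in\ell_2 .
$$

By (4.3), both have norm at most one, and all $\eta_k$ vanish where $\varrho$ does. With $\mu=1/R$, orthonormality gives

$$
\mathbb E|\langle\mathbf w,\mathbf u\rangle|^2=\mu\|\mathbf w\|^2,\qquad
\mathbb E|\langle\mathbf w,\mathbf v\rangle|^2=\frac\mu\gamma\sum_{k\ge m}\sigma_k^2|w_k|^2\le\mu\|\mathbf w\|^2 .
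$$

Apply Proposition 3.2(i) to $\mathbf u$ with $\tau_-=1-2/\sqrt{c_1}$, and Proposition 3.2(ii) to $\mathbf v$ with $\tau_+=1+3/\sqrt{c_1}$. The two failure probabilities add up to at most

$$
n^2\cdot n^{-2r}+n^4\cdot n^{-9r/2}\le2n^{2-2r}.
$$

In the first application, $Q(\mathbf w)=n\mu\|g\|_{\mathbf X}^2$ with $g=\sum_{k<m}w_k\eta_k$. In the second, $Q(\mathbf w)=n\mu\|h\|_{\mathbf X}^2/\gamma$ with $h=\sum_{k\ge m}w_ke_k$. Outside the failure events we thus have

$$
\|g\|_{\mathbf X}\ge\tau_-\|g\|_2\quad(g\in V_m),\qquad
\|h\|_{\mathbf X}\le\tau_+\sqrt\gamma\,\|h\|_{H(K)}\quad(h\in V_m^\perp).
$$

In particular, $S=\widetilde S^m_{\mathbf X}$ is uniquely defined.

Let $\|f\|_{H(K)}\le1$, and let $h$ be the component of $f$ in $V_m^\perp$. Then $f-Sf=h-Sh$ and

$$
\tau_-\|Sh\|_2\le\|Sh\|_{\mathbf X}\le\|h\|_{\mathbf X}\le\tau_+\sqrt\gamma .
$$

Together with (2.1) and (2.4), this gives

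$$
\|f-Sf\|_\infty\le\|h\|_\infty+\|Sh\|_\infty\le\sqrt{2B_m}+\frac{\tau_+}{\tau_-}\sqrt{N(m)\gamma}. \tag{4.4}
$$

Since $2(1+\tau_+/\tau_-)^2=c_3$, we obtain (4.2). ∎

**Remark 4.2** (Constants). The maximum in (4.2) is at most the one in (1.1), and $2n^{2-2r}<3n^{1-r}$. We get $c_3<33$ for $c_1=20$ and $c_3<80$ for $c_1=10$. The general formula given in [12] is

$$
4\Big(\sqrt2+\frac{8(1+\sqrt5)}{\sqrt{2c_1}}\Big)^2=2\Big(2+\frac{8(1+\sqrt5)}{\sqrt{c_1}}\Big)^2 .
$$

It exceeds our $c_3$ for every $c_1\ge9$, because $5/(\sqrt{c_1}-2)\le15/\sqrt{c_1}$ in this range.

The derivation of (4.4) used only (4.3), $m\le n$ and $n\ge13$. So it also covers the variants considered in [13]. In the next two remarks, $\varrho_D$ is a probability measure, and all bounds hold with probability at least $1-2n^{2-2r}$.

**Remark 4.3** (The simpler density). Let $\varrho=\frac1{2(m-1)}\sum_{k<m}|\eta_k|^2+\frac12$, with the parameters of Theorem 4.1. Integrating the Christoffel function gives $N(2k)\ge2k-1\ge k$. By (2.2) and (2.3), condition (4.3) then holds with $R=2m$ and $\gamma=2B_m/m$. The squared worst-case error is at most $c_3\max\{1,N(m)/m\}B_m$.

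**Remark 4.4** (Plain least squares). Let $\varrho\equiv1$. If $\|\eta_k\|_\infty\le1$ for all $k$, then (4.3) holds with the original $R$ and $\gamma$. So Theorem 4.1 remains true without weights.

For an arbitrary system, let $n,m\ge2$, $r>1$ and $N(m)\le n/(10r\log n)$. Since $N(m)\ge m-1$, this forces $m\le n$ and $n\ge13$. By (2.2), $N(m)\sigma_m^2\le2B_m$. Hence (4.3) holds with $c_1=20$, $R=N(m)$ and $\gamma=2B_m/N(m)$. The squared worst-case error is at most $33B_m$.

## 5 Bounds for sampling numbers

Let $g_n$ be the infimum of the worst-case errors in $\ell_\infty(D)$, over the unit ball of $H(K)$, of linear methods using $n$ function values. Let $a_m$ be the corresponding infimum over bounded linear operators of rank less than $m$.

In [13, Theorem 4.2], $g_n$ is estimated by means of (1.1) and Weaver subsampling. Those estimates have been superseded by the following inequality, which Neumayer and T. Ullrich proved for all bounded kernels. Both the result and the choice of nodes are theirs. We only replace their eigenvalue estimate by an identity for cardinal functions.

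**Theorem 5.1** ([10, Theorem 1.1]). *Under the assumptions of Section 2, for $1\le m\le n$,*

$$
g_n\le\frac{n+1}{n+2-m}\,a_m .
$$

*Proof.* Write $K_{\mathbf x}=K(\cdot,\mathbf x)$. Choose $\mathbf x^0,\dots,\mathbf x^n\in D$ maximizing the Gram determinant of $K_{\mathbf x^0},\dots,K_{\mathbf x^n}$. The maximum exists by compactness, and it is positive since $\dim H(K)=\infty$. Let $\Pi$ be the orthogonal projection onto the span $U$ of these functions. Let $\Pi_i$ be the orthogonal projection onto the span of all of them except $K_{\mathbf x^i}$, and put $\delta_i=\|K_{\mathbf x^i}-\Pi_iK_{\mathbf x^i}\|>0$.

The determinant equals $\delta_i^2$ times the Gram determinant of the other $n$ functions. By maximality, $\|K_{\mathbf x}-\Pi_iK_{\mathbf x}\|\le\delta_i$ for all $\mathbf x\in D$. Now $\Pi_if$ depends linearly on the $n$ values $f(\mathbf x^j)$, $j\neq i$, and $(f-\Pi_if)(\mathbf x)=\langle f,K_{\mathbf x}-\Pi_iK_{\mathbf x}\rangle$. Hence $g_n\le\min_i\delta_i$.

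Let $A$ have rank less than $m$ and worst-case error $\varepsilon$, and let $P$ be the orthogonal projection onto $(\ker A)^\perp$. Since $A(f-Pf)=0$, we have $\|f-Pf\|_\infty\le\varepsilon\|f\|$.

The cardinal functions $\varphi_i=\delta_i^{-2}(K_{\mathbf x^i}-\Pi_iK_{\mathbf x^i})$ have norm $1/\delta_i$. They form the basis of $U$ dual to $(K_{\mathbf x^i})$. Thus $\sum_i(P\varphi_i)(\mathbf x^i)$ is the trace of $\Pi P|_U$, which is a positive semidefinite contraction of rank less than $m$. Consequently,

$$
n+1=\sum_{i=0}^n(P\varphi_i)(\mathbf x^i)+\sum_{i=0}^n(\varphi_i-P\varphi_i)(\mathbf x^i)\le m-1+\frac{(n+1)\varepsilon}{\min_i\delta_i}.
$$

Rearrange and take the infimum over $A$. ∎

**Corollary 5.2.** *Under the assumptions of Section 2, for all $m,n\ge1$,*

$$
g_{2m}^2\le8\sum_{k>m/2}\frac{N(2k)\sigma_k^2}{k},\qquad
g_n^2\le8\sum_{k>n/4}\frac{N(2k)\sigma_k^2}{k}.
$$

*Proof.* By (2.4), $a_m^2\le2B_m$. Apply Theorem 5.1, first with $n=2m$ and then with $m=\lfloor n/2\rfloor+1$. In both cases the factor is at most $2$. ∎

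Since $\lfloor3m\log m\rfloor\ge2m$ for $m\ge2$, these two inequalities contain both parts of [13, Theorem 4.2].
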